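# The Score Is the Only Concept Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept algebra controls a generative model by adding and subtracting representations of prompts. Wang, Gui, Negrea and Veitch showed that this works for the score representation whenever the concepts are causally separable. We prove the converse. In dimension at least three, every continuous representation with this property is an affine function of the log-density. The conclusion is stable under approximation, with a dimension-free constant. Among densities that agree outside a compact set, it needs no regularity at all. As a consequence, sampling from any measurable representation that composes all separable concepts takes exponentially many queries in the worst case. So no choice of noising process or flow gives both exact concept algebra and efficient sampling. We also identify the analogue of the score for language models: the continuous solutions are exactly affine functions of the log-probabilities of complete strings, plus an additive entropy.

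## 1 Introduction

Suppose a text-to-image model can draw a cartoon frog at a piano, and we want a photograph of one. Concept algebra [Wan+23] uses the representation

$$R(\text{cartoon frog})-R(\text{cartoon})+R(\text{photograph}).$$

Wang et al. ask which representation $R$ makes this valid. They propose the score $s[p]=\nabla\log p$ of the output density, and prove that it works whenever style and content are *causally separable*. This means that the two concepts act on independent latent factors, which may be mixed nonlinearly to form the image.

However, a diffusion model runs on the scores of *noised* densities, and noising generally destroys the identity [Du+23; Bra+25]. Wang et al. therefore assume separability afresh at every noise level. One would prefer a better representation. There are many candidates, including other noising processes, velocity fields, transport maps and mean embeddings. For language models, Wang et al. leave open what should replace the score.

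This paper classifies the representations that work. There is reason to expect many: separability is very restrictive, so respecting it appears to ask little. We show that it forces a representation to be affine in the log-density (Section 3). We deduce that such representations cannot support efficient sampling (Section 4). Finally, we solve the same problem for text, where exactly one new kind of solution appears (Section 5).

## 2 Universal Representations

**Representations of outputs.** In [Wan+23], a prompt elicits a distribution $Q$ over concepts, which induces an output density $p[Q]$. The score is computed from $p[Q]$ alone, without being told what the concepts are. We consider all representations of this form, $\mathrm{Rep}(Q)=R(p[Q])$.

Let $\mathcal P$ be the set of smooth, strictly positive probability densities on $\mathbb R^m$. We give $\mathcal P$ and $C^\infty(\mathbb R^m)$ the topology of uniform convergence of all derivatives on compact sets. A *representation* is any map $R$ from $\mathcal P$ to a real Banach space $\mathscr R$. Function-valued representations, such as the score, are treated one coordinate at a time. We write $\gamma$ for the standard Gaussian density in any dimension.

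**Definition 2.1.** An *analogy* is a quadruple $(p_{zw})_{z,w\in\{0,1\}}$ in $\mathcal P$. It is *separable* if there are a smooth diffeomorphism $g:\mathbb R^i\times\mathbb R^j\times\mathbb R^k\to\mathbb R^m$ and smooth positive densities $\alpha_z,\beta_w,\rho$ such that
$$p_{zw}=g_\sharp(\alpha_z\otimes\beta_w\otimes\rho).$$

This is causal separability [Wan+23, Definition 3.5] for two binary concepts.

**Definition 2.2.** A representation is *$\varepsilon$-universal* if every separable analogy satisfies
$$\|R(p_{11})-R(p_{10})-R(p_{01})+R(p_{00})\|\le\varepsilon .$$
It is *universal* if this holds with $\varepsilon=0$.

Lemma 3.6 of [Wan+23] shows that the score is universal. The reason is that every separable analogy is *balanced*, meaning that $p_{00}p_{11}=p_{10}p_{01}$. For the same reason, every affine function of $\log p$ is universal.

**Separability is much stronger than balance.** Put $F=p_{10}/p_{00}$ and $G=p_{01}/p_{00}$. The three densities extend to a balanced analogy exactly when $F$ and $G$ are uncorrelated under $p_{00}$. Separability requires them to be independent.

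There is also a geometric restriction. In a separable analogy with $F$ and $G$ nonconstant, every nonempty level set of $F$ is unbounded. Thus four densities that agree outside a compact set never form a nontrivial separable analogy.

## 3 Uniqueness of the Score

**Reducing to separable analogies.** The main step shows that arithmetic cannot distinguish the two notions. Write $[p]$ for the generator corresponding to $p$ in the free abelian group on $\mathcal P$. The *symbol* of an analogy is $[p_{11}]-[p_{10}]-[p_{01}]+[p_{00}]$.

**Theorem 3.1.** *Let $m\ge3$. If the four densities of a balanced analogy agree outside a compact set, then its symbol is a signed sum of at most $36$ symbols of separable analogies.*

(All proofs not given in the main text are in Appendix A.)

In words: we can insert intermediate distributions so that each step is a causally separable concept transfer, and all the intermediate terms cancel. This is a formal identity among finitely many distributions, so it constrains any assignment of vectors to them.

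**The classification.** For $p_*\in\mathcal P$, let $\mathcal C(p_*)$ be the set of densities in $\mathcal P$ that agree with $p_*$ outside some compact set.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $m\ge3$, let $R$ be $\varepsilon$-universal, and fix $p_*\in\mathcal P$.*

*(i) There is an additive map $L:C_c^\infty(\mathbb R^m)\to\mathscr R$ such that, for every $p\in\mathcal C(p_*)$,*
$$\big\|R(p)-R(p_*)-L\big(\log(p/p_*)\big)\big\|\le C\varepsilon. \tag{1}$$

*(ii) If $R$ is Borel measurable, then $L$ is linear.*

*(iii) If $R$ is continuous, then $L$ extends to a continuous linear map on $C^\infty(\mathbb R^m)$, and (1) holds for every $p\in\mathcal P$.*

*In particular, a continuous representation is universal if and only if $R(p)=c+L(\log p)$ with $L$ continuous and linear.*

On $\mathcal C(p_*)$, we recover $\log(p/p_*)$ by integrating $s[p]-s[p_*]$ along a coordinate line. So a universal Borel representation is an affine function of the score there. On all of $\mathcal P$, a continuous one is an affine function of the score and the single number $\log p(0)$.

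### 3.1 Examples

**Normalized embeddings.** If $R$ is bounded, then the map $L$ constructed in the proof is zero. An $\varepsilon$-universal embedding into the unit sphere therefore maps each class $\mathcal C(p_*)$ into a ball of radius $C\varepsilon$.

**Noised scores and mean embeddings.** The Gaussian-noised score at a fixed point and a fixed positive noise level is continuous in total variation. So is the mean of any bounded image embedding. The next result rules out every such feature.

**Corollary 3.3.** *For $m\ge3$, a universal representation that is continuous in total variation is constant.*

*Proof.* By Scheffé's lemma, $R$ is continuous on $\mathcal P$, so $R(p)=c+L(\log p)$. Fix $p_*$, and let $h\ge0$ in $C_c^\infty$ be supported on a set of sufficiently small $p_*$-mass. The densities proportional to $p_*e^{-nh}$ stay in a total variation ball on which $R$ is bounded. Their normalizing constants lie in $[1/2,1]$. Hence $nL(h)$ is bounded in $n$, and $L(h)=0$. Such functions $h$ span $C_c^\infty$, which is dense in $C^\infty$. So $L=0$. □

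## 4 Composition Versus Sampling

A representation is useful for generation only if we can turn it into samples. To discuss this without fixing an architecture, consider a family $(R_\theta)_{\theta\in\Theta}$ of real-valued features. For a diffusion or flow model, $\theta=(t,y,i)$, and $R_\theta(p)$ is the $i$th coordinate of the drift at time $t$ and position $y$.

We assume that $R_\theta(p)$ is Borel in $p$ and measurable in $\theta$. A *sampler* is a measurable randomized procedure that adaptively queries at most $T$ features and returns a point of $\mathbb R^m$. Its computation is unrestricted.

Let $\mathcal D_m$ consist of the densities $\gamma e^h\in\mathcal P$ such that $h$ is supported in $[-2m,2m]^m$ and has all partial derivatives of order at most two bounded by $m^6$. These densities have polynomially bounded second moments and score Lipschitz constants. Polynomially many evaluations of their noised scores suffice to sample them to constant accuracy [CLL23].

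**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$. Suppose every $R_\theta$ is universal. If a sampler's output is within total variation distance $1/2$ of $p$ for every $p\in\mathcal D_m$, then*
$$T\ge c\,2^m/m^2 .$$
*The same bound holds for $\varepsilon$-universal features if the sampler must tolerate errors of size $C\varepsilon$ in its answers, with $C$ as in Theorem 3.2.*

In words: a representation can compose all separable concepts, or it can support efficient sampling of $\mathcal D_m$, but it cannot do both. The features may depend on the whole density and may be arbitrarily expensive to compute. When $\varepsilon=0$, they are returned as exact real numbers.

## 5 Language Models

Now let $\Omega$ be the countably infinite set of finite strings. Let $\mathcal P(\Omega)$ be the set of strictly positive probability mass functions on $\Omega$, with the total variation topology. An analogy is *separable* if $p_{zw}=\alpha_z\otimes\beta_w$ under some bijection $\Omega\cong I\times J$. A nuisance factor can be absorbed into $J$. Universality is defined as before.

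**Definition 5.1.** An *additive entropy* is a continuous function $S:\mathcal P(\Omega)\to\mathbb R$ that is invariant under permutations of $\Omega$ and satisfies $S(p\otimes q)=S(p)+S(q)$. Here $\Omega\times\Omega$ is identified with $\Omega$ by any bijection.

The Rényi entropies of order greater than one are examples.

**Theorem 5.2.** *A continuous function $R:\mathcal P(\Omega)\to\mathbb R$ is universal if and only if*
$$R(p)=c+\sum_{y\in F}c_y\log p(y)+S(p)$$
*for a finite set $F\subset\Omega$, real constants $c,c_y$, and an additive entropy $S$.*

So the analogue of the score is the vector of log-probabilities of complete strings. The only other contribution measures how spread out the distribution is, regardless of which strings are likely.

For example, the log-odds between two possible first tokens is not universal. It can be changed by swapping the probabilities of two strings outside any given finite set $F$.

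## 6 Related Work

The framework, and the universality of the score, are due to Wang et al. [Wan+23]. Log-probabilities have also been used to explain linear structure in word embeddings [GAM17; AH19] and language models [PCV24]. Uselis et al. [UDO26] derive additive structure in image embeddings from requirements on generalization. We start from additive structure and determine which functions of the output distribution can have it.

Du et al. [Du+23] observed that noising does not commute with products of densities. Bradley et al. [Bra+25] showed that diffusion composition is exact for orthogonally mixed factors, and that sampling can fail for more general mixings. Soiffer et al. [Soi+26] conjecture that, in certain settings, inference-time corrections cannot efficiently repair ordinary diffusion models. Theorem 4.1 concerns the complementary option of changing the representation. Exponential sampling lower bounds are known for value and gradient queries [GLR18]. We need one for arbitrary linear measurements of the log-density. Its averaging step follows the adaptive sensing argument of Arias-Castro et al. [ACD13].

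The closest mathematical precedents are characterization theorems. Restricted to Gaussian shifts, universality implies the equation of orthogonally additive functions [GS75]. The characterization of the Dirichlet law by Geiger and Heckerman [GH97] obtains log-linear functions on a finite simplex. Its hypothesis is a splitting along marginals and conditionals, whereas we assume splitting only along independent factors. Characterizations of additive divergences [Mu+21; Bal26] assume monotonicity under data processing. We assume no monotonicity or invariance.

## 7 Discussion

The score was introduced as one representation that supports concept algebra. We have shown that the choice is forced, and that the mismatch between concept algebra and diffusion sampling cannot be removed by a different noising process or flow.

The results concern representations that work for *every* separable pair of concepts. They leave room for a model that learns particular latent factors and adds noise in those coordinates. Theorem 4.1 says that an efficient general-purpose sampler must restrict, in some such way, the concepts that its arithmetic handles exactly.

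Two cases remain open. We do not know whether Theorem 3.2 holds for $m=2$; for $m=1$, separable analogies are trivial and it fails. We also have not classified how discontinuous representations behave across different classes $\mathcal C(p_*)$.

## A Proofs

### A.1 Proof of Theorem 3.1

We begin with notation. A *chart* is a diffeomorphism of $\mathbb R^m$, used as a coordinate system. Densities are expressed in a chart by pushing them forward. Density ratios, compactness of supports, and separability do not depend on the chart. A function is *Schwartz* if it and all its derivatives decay faster than every inverse polynomial.

When $p,q,pe^f,qe^f\in\mathcal P$, write
$$\langle p,q;f\rangle=[qe^f]-[q]-[pe^f]+[p].$$
The *cost* of this expression is the least number of signed separable symbols that sum to it. Whenever the terms are defined,
$$\langle p,q;f\rangle=\langle p,r;f\rangle+\langle r,q;f\rangle, \tag{2}$$
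$$\langle p,q;f\rangle=\langle p,q;\ell\rangle-\langle pe^f,qe^f;\ell-f\rangle. \tag{3}$$

**Lemma A.1.** *(a) Two Schwartz densities in $\mathcal P$ with the same marginal on the first $j$ coordinates are related by a diffeomorphism that fixes those coordinates.*

*(b) Suppose $p$ is Schwartz in a chart whose first two coordinates $u,v$ are independent under $p$. If $pe^{f(u)}$ and $r=pe^{k(v)}$ lie in $\mathcal P$, then $\langle p,r;f\rangle$ has cost at most $1$.*

*Proof.* Marginals of a positive Schwartz function are positive and Schwartz. Hence the successive conditional distribution functions define a diffeomorphism onto $(0,1)^m$, which sends the density to the uniform one [Ros52]. Its first $j$ components depend only on the marginal of the first $j$ coordinates. Composing one such map with the inverse of the other proves (a).

For (b), use (a) to choose a chart in which $p=\alpha(u)\beta(v)\gamma(x_3,\dots,x_m)$. The four densities then have the form in Definition 2.1. □

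The next lemma is the key construction. It adjoins a variable $a$ to a pair $(u,t)$. The variable $a$ is independent of $u$, and after tilting by $e^t$, the variable $a+t$ is independent of $u$.

**Lemma A.2.** *Let $\tau$ be a smooth positive density on $\mathbb R$. Suppose $\sigma\in C_c^\infty(\mathbb R^2)$ satisfies $\tau(t)+\sigma(u,t)>0$ and, for every $u$,*
$$\int\sigma(u,t)\,dt=\int e^t\sigma(u,t)\,dt=0 .$$
*Then there are a positive Schwartz density $w_0$ with $\int e^{-a}w_0(a)\,da=1$ and a function $\kappa\in C_c^\infty(\mathbb R^3)$ such that $\tau(t)w_0(a)+\kappa(u,t,a)>0$ and*
$$\int\kappa(u,t,a)\,da=\sigma(u,t),\qquad \int\kappa(u,t,a)\,dt=0,\qquad \int e^t\kappa(u,t,b-t)\,dt=0 . \tag{4}$$
*The statement also holds with the variable $u$ omitted throughout.*

*Proof.* Put $K(u,t)=\int_{-\infty}^te^{v}\sigma(u,v)\,dv$ and $k=-e^{-t}K$. Both are compactly supported. Integration by parts gives $\int k\,dt=-\int\sigma\,dt=0$. For a density $w\in C_c^\infty(\mathbb R)$, define
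$$\kappa(u,t,a)=\sigma(u,t)w(a)+k(u,t)w'(a).$$
The first two identities in (4) are immediate. The third holds because
$$e^t\kappa(u,t,b-t)=\partial_t\big[K(u,t)\,w(b-t)\big].$$

It remains to arrange positivity. By compactness of the supports, there are $c\in(0,1)$ and $B>0$ with $\tau+\sigma\ge c\tau$ and $|k|\le B\tau$. Start with any $w$ and a Gaussian density $w_1$. Dilating both by the same large factor gives $B|w'|<cw_1$. Set $w_0=(1-c)w+cw_1$. Then
$$\tau w_0+\kappa=(\tau+\sigma-c\tau)w+(c\tau w_1+kw')>0 .$$
Finally, translate $w$ and $w_1$ together so that $\int e^{-a}w_0=1$. □

**Lemma A.3.** *Suppose $p,q\in\mathcal P$ agree outside a compact set. Suppose $p$ is Schwartz in a chart with first coordinate $u$, and that $p,q$ have the same $u$-marginal $\mu$. If $pe^{f(u)}\in\mathcal P$, then $\langle p,q;f\rangle$ has cost at most $3$.*

*Proof.* By Lemma A.1(a), we may take $p=\mu(u)\gamma(x_2,\dots,x_m)$. Write $q=pe^h$ with $h\in C_c^\infty$. Choose $\lambda>\sup|\partial_2h|$ and set
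$$\bar p=p\,e^{\lambda x_2-\lambda^2/2},\qquad t=\log(\bar p/q)=\lambda x_2-\lambda^2/2-h .$$
By Lemma A.1(b), $\langle p,\bar p;f\rangle$ has cost at most $1$.

Replacing $x_2$ by $t$ gives a chart that agrees with an affine one outside a compact set. In this chart,
$$q=\mu(u)\tau(t)\gamma(x_3,\dots,x_m)+\text{a function in }C_c^\infty,$$
where $\tau$ is the density of $N(-\lambda^2/2,\lambda^2)$. So the $(u,t)$-marginal of $q$ is $\mu(u)(\tau(t)+\sigma(u,t))$ with $\sigma\in C_c^\infty$. Both $q$ and $\bar p=qe^t$ have $u$-marginal $\mu$, and $\int e^t\tau=1$. Hence $\sigma$ satisfies the hypotheses of Lemma A.2.

By the first identity in (4) and Lemma A.1(a), there is a chart $(u,t,a,x')$ in which
$$q=\mu(u)\big(\tau(t)w_0(a)+\kappa(u,t,a)\big)\gamma(x').$$
This step uses $m\ge3$. Both $q$ and $\bar p$ are Schwartz in this chart. Put $b=a+t$ and
$$r=qe^{-a}=\bar pe^{-b}.$$

By the second identity in (4), the $(u,a)$-marginal of $q$ is $\mu(u)w_0(a)$. In particular $r\in\mathcal P$. By the third identity, $u$ and $b$ are independent under $\bar p$. After linear changes of chart, Lemma A.1(b) shows that $\langle q,r;f\rangle$ and $\langle\bar p,r;f\rangle$ each have cost at most $1$. Apply (2) along the path $p,\bar p,r,q$. □

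Next we allow the marginals to differ.

**Lemma A.4.** *Suppose $p,q\in\mathcal P$ agree outside a compact set. Let $t$ be the first coordinate of a chart in which $p$ and $pe^t$ are Schwartz. If $pe^t,qe^t\in\mathcal P$, then $\langle p,q;t\rangle$ has cost at most $9$.*

*Proof.* Let $\tau$ and $\tau+\sigma$ be the $t$-marginals of $p$ and $q$. Then $\sigma\in C_c^\infty$ and $\int\sigma=\int e^t\sigma=0$. Apply Lemma A.2 without $u$. By Lemma A.1(a), choose a chart $(t,a,x')$ in which $p=\tau(t)w_0(a)\gamma(x')$. The density $pe^t$ remains Schwartz, because $e^t\tau$ is a marginal of a Schwartz function.

Since $\kappa$ is compactly supported, there is $\eta>0$ such that $\tau w_0+v\kappa>0$ for all $v\in[0,1+\eta]$. Choose a density $\chi\in C_c^\infty(\mathbb R^{m-2})$ with $\chi\le(1+\eta)\gamma$, and set
$$\tilde q=p+\kappa(t,a)\chi(x')\in\mathcal P .$$
With $b=a+t$, the identities (4) say that:

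- $\tilde q$ and $q$ have the same $t$-marginal;
- $p$ and $\tilde q$ have the same $a$-marginal;
- $pe^t$ and $\tilde qe^t$ have the same $b$-marginal.

Also $pe^{-a}\in\mathcal P$. By (2) and (3),
$$\langle p,q;t\rangle=\langle\tilde q,q;t\rangle+\langle p,\tilde q;-a\rangle-\langle pe^t,\tilde qe^t;-b\rangle .$$
Lemma A.3 applies to each term, after a linear change of chart. □

*Proof of Theorem 3.1.* For $m\ge2$, any two smooth positive probability densities on $\mathbb R^m$ are related by a diffeomorphism [GS79]. So we may assume that all four densities equal $\gamma$ outside a compact set. Their symbol is $\langle p,q;f\rangle$, where $p=p_{00}$, $q=p_{01}$ and $f=\log(p_{10}/p_{00})\in C_c^\infty$.

Write $x=(x_1,x')$, choose $\lambda>\sup|\partial_1f|$, and put
$$I_{p,q}(x')=\int(q-p)\,e^{\lambda x_1}\,dx_1 .$$

Suppose first that $I_{p,q}$ takes both signs. There is then $c\in C_c^\infty(\mathbb R^{m-1})$ with $\int I_{p,q}e^c=0$: take $e^c$ to be $1$ plus a suitable nonnegative bump. Set $\ell=\lambda x_1+c(x')+c_0$, with the constant $c_0$ chosen so that $\int pe^\ell=\int qe^\ell=1$.

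Both $(\ell,x')$ and $(\ell-f,x')$ are charts. Their derivatives of positive order are bounded, and their Jacobians are bounded below. So they preserve the Schwartz class, which contains $p$, $pe^f$ and $pe^\ell$. Lemma A.4 applies to both terms on the right of (3), and the cost is at most $18$.

In general, put $r=p+\rho_1(x_1)\rho_2(x')$ for nonzero $\rho_1,\rho_2\in C_c^\infty$ with $\rho_1\ge0$ and $\int\rho_2=0$. Choose the support of $\rho_2$ disjoint from the $x'$-projections of the supports of $f$ and $q-p$. Scale $\rho_2$ so that $r>0$. Then $r,re^f\in\mathcal P$, and both $I_{p,r}$ and $I_{r,q}$ take both signs. By (2), the cost is at most $36$. □

### A.2 Proof of Theorem 3.2

Write $\mathcal C=\mathcal C(p_*)$. We write $A\approx B$ when $\|A-B\|$ is at most an absolute constant times $\varepsilon$. The difficulty is that log-densities do not form a vector space, because of normalization. We handle this with auxiliary bumps.

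**Part I: Normalization.** A *ballast* for $h\in C_c^\infty$ is a function $b\in C_c^\infty$ whose support is disjoint from that of $h$, and which equals $1$ on one open ball and $-1$ on another.

Let $b_1,b_2$ have disjoint supports, and let each be a ballast for both $h_1$ and $h_2$. We claim that some $p\in\mathcal C$ satisfies
$$pe^{h_1+b_1},\ pe^{h_2+b_2}\in\mathcal C. \tag{5}$$

Choose a smooth positive function $q$, equal to $p_*$ outside a compact set, such that
$$\int q+2|e_1|+2|e_2|<1,\qquad\text{where } e_i=\int q\,(e^{h_i+b_i}-1). \tag{6}$$
It suffices to make $q$ very small on a very large ball. If $e_i>0$, cancel it by adding to $q$ a nonnegative bump in $\{b_i=-1\}$. If $e_i<0$, use $\{b_i=1\}$. This bump has mass at most $2|e_i|$ and leaves the other error unchanged. Finally, add the missing mass as a bump away from all four supports. This proves (5). The same construction works for a single pair $(h,b)$.

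**Part II: Additivity.** Whenever some $p\in\mathcal C$ has $pe^h\in\mathcal C$, choose one and put $D(h)=R(pe^h)-R(p)$. By Theorem 3.1, a different choice changes $D(h)$ by at most $36\varepsilon$.

Let $b,b'$ have disjoint supports and be ballasts for both $h$ and $k$. Apply (5) to $(h,b)$ and $(-k,-b')$. Passing from $pe^{-k-b'}$ to $pe^{h+b}$ through $p$ gives
$$D(h+b)+D(k+b')\approx D(h+k+b+b'). \tag{7}$$

For each $h\in C_c^\infty$, choose a ballast $b$ and set $\Lambda(h)=D(h+b)-D(b)$. Applying (7) to the pairs $(h,0)$ and $(0,h)$ gives
$$D(h+b)+D(b')\approx D(b)+D(h+b').$$
So, up to $\approx$, disjoint ballasts give the same value of $\Lambda(h)$. Any two ballasts can be compared through a third that is disjoint from both. Since $b+b'$ is a ballast for $h+k$, (7) now gives $\Lambda(h)+\Lambda(k)\approx\Lambda(h+k)$.

Following Hyers [Hye41], define
$$L(h)=\lim_{n\to\infty}2^{-n}\Lambda(2^nh). \tag{8}$$
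Consecutive terms differ by $O(2^{-n}\varepsilon)$. Hence the limit exists, $L$ is additive, and $L(h)\approx\Lambda(h)$.

Now suppose $p,pe^h\in\mathcal C$. There is a ballast $b$ for $h$ with $\int pe^b=1$: start with one for which $\int pe^b<1$, and add a suitable multiple of a further nonnegative bump. Then $pe^{h+b}=pe^h+pe^b-p$ also lies in $\mathcal C$. Therefore
$$L(h)\approx\Lambda(h)\approx R(pe^be^h)-R(pe^b)\approx R(pe^h)-R(p). \tag{9}$$
Taking $p=p_*$ proves (i).

**Part III: Regularity.** Let $E\subset C_c^\infty$ be a finite-dimensional subspace, and fix a common ballast $b$ for its elements. For all $h$ in the unit ball of $E$, use the same $q$ and the same bump shapes in Part I. The resulting density $p_h$ is continuous in $h$. By (9),
$$L(h)\approx R(p_he^{h+b})-R(p_h)-L(b).$$
If $R$ is Borel, it follows that $L$ is bounded on a subset of $E$ of positive Lebesgue measure. By Steinhaus's theorem, the difference set of this subset contains a neighborhood of zero. An additive map bounded near zero is linear. This proves (ii).

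Suppose now that $R$ is continuous. There are a closed ball $B$, an integer $k$ and $\eta>0$ such that
$$\|\log(p/p_*)\|_{C^k(B)}\le\eta\quad\Longrightarrow\quad\|R(p)-R(p_*)\|\le1 .$$
Decrease $\eta$ so that $\int_Bp_*+\eta+2(e^\eta-1+\eta)<1$.

Let $h\in C_c^\infty$ satisfy $\|h\|_{C^k(B)}\le\eta$, and take a ballast $b$ supported off $B$. In Part I, choose $q=p_*$ on $B$, with $\int_{B^c}q\,(1+e^{h+b})\le\eta$. The single-pair version of (6) holds, and all bumps can be placed off $B$. We obtain $p,pe^{h+b}\in\mathcal C$ with $p=p_*$ on $B$.

By (9), $\|L(h+b)\|\le2+C\varepsilon$. The case $h=0$ gives the same bound for $L(b)$. So $\|L(h)\|\le4+2C\varepsilon$. Thus $L$ is bounded by a multiple of the seminorm $\|\cdot\|_{C^k(B)}$, and it extends continuously to $C^\infty$.

Finally, let $p\in\mathcal P$, and take smooth compactly supported cutoffs $0\le\chi_n\le1$ equal to $1$ on the ball of radius $n$. The densities
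$$c_n\chi_np+(1-\chi_n)p_*,\qquad c_n=\frac{\int\chi_np_*}{\int\chi_np},$$
lie in $\mathcal C$ and converge to $p$. Passing to the limit in (1) proves (iii). □

### A.3 Proof of Theorem 4.1

We hide almost all the mass in one orthant. The main complication is that normalization confines the log-density to a curved hypersurface.

**Part I: The hard densities.** Let $N=2^m$, and index the orthants by $s\in\{\pm1\}^m$. Choose a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,2m)$ and equal to $1$ on $[m^{-2},m]$, with $|\psi'|=O(m^2)$ and $|\psi''|=O(m^4)$. For $x\in\mathbb R^N$, put
$$\varphi_s(y)=\prod_i\psi(s_iy_i),\qquad h_x=\sum_s(x_s-m)\varphi_s,\qquad M(x)=\int\gamma e^{h_x}=\sum_s\mu(x_s).$$
Here $\mu(x_s)$ is the contribution of orthant $s$. We have $0<\mu'\le\mu$ and $\mu''>0$, so $M$ is strictly convex.

The function $\varphi_s$ equals $1$ on all but a $2/m$ fraction of the Gaussian mass of its orthant. With $H=m+\log N$ and $m$ large, this gives
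$$\mu(t)\le\frac3{mN}\quad(t\le m/2),\qquad \Big(1-\frac2m\Big)e^{t-H}\le\mu'(t)\le\mu(t)\le e^{t-H}\quad(t\ge m).$$

For an orthant $j$, let
$$\Sigma_j=\{x:\ M(x)=1,\ \ |x_s|\le m/2\text{ for all }s\ne j\}.$$
This is a graph over a cube in the coordinates $x_{-j}$. On it, the preceding bounds give
$$\mu(x_j)\ge1-3/m,\qquad |x_j-H|\le1,\qquad \partial_jM\le1,\qquad |\nabla M-e_j|\le8/m, \tag{10}$$
where $e_j$ is the $j$th basis vector. Moreover, $\gamma e^{h_x}\in\mathcal D_m$ for $x\in\Sigma_j$.

Let $\nu_j$ be the measure on $\Sigma_j$ obtained by lifting the standard Gaussian measure restricted to the cube. Its total mass is at least $1-2Ne^{-m^2/8}$, which tends to one.

**Part II: Reduction to linear queries.** Apply Theorem 3.2(ii) to each $R_\theta$, with $p_*=\gamma$. Answer query $\theta$ with $R_\theta(\gamma)+L_\theta(h_x)$. When $M(x)=1$, this is within $C\varepsilon$ of the true answer. It is affine in $x$, and by (8) it is measurable in $\theta$. We may therefore run the sampler on any $x\in\mathbb R^N$.

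Fix the sampler's random seed. If its output lies in orthant $s$, append a query of $x_s$. Put $n=T+1$. We may assume $n\le N-2$, since otherwise the theorem holds. After orthogonalizing and padding, the queries have answers $a_i=v_i\cdot x$ for $i\le n$. Here the $v_i$ are orthonormal, and $v_i$ depends only on earlier answers.

Let $\tau_j$ be the first $t$ for which
$$\sum_{i\le t}(v_i\cdot e_j)^2>H^{-2}.$$
An output in orthant $j$ implies $\tau_j\le n$. The event $\{\tau_j=t\}$ is determined by $a_1,\dots,a_{t-1}$.

**Part III: Removing the normalization constraint.** Let $G_j=N(He_j,I_N)$. We claim that
$$\nu_j(\tau_j\le n)\le5\,G_j(\tau_j\le n). \tag{11}$$

For an affine subspace $A$, let $\nabla_A$ denote the gradient along $A$. Let $\lambda_A$ be surface measure on $\{x\in A:M=1,\ \nabla_AM\ne0\}$, divided by $|\nabla_AM|$. If $v$ is a unit vector parallel to $A$ and $\dim A\ge2$, the coarea formula gives
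$$\lambda_A=\int\lambda_{A_a}\,da,\qquad A_a=A\cap\{v\cdot x=a\}. \tag{12}$$
Indeed, the gradient of $v\cdot x$ along the surface has norm $|\nabla_{A_a}M|/|\nabla_AM|$. By strict convexity, it vanishes at no more than two points.

On $\Sigma_j$ we have $d\nu_j=\gamma(x_{-j})\,\partial_jM\,d\lambda_{\mathbb R^N}$. The one-dimensional Gaussian density exceeds $1/5$ on $[-1,1]$. So (10) gives
$$d\nu_j\le5\cdot\mathbf 1_{\Sigma_j}\,\gamma(x-He_j)\,d\lambda_{\mathbb R^N}.$$

Apply (12) successively to the first $t-1$ queries. Let $A$ be the affine subspace consistent with given answers. On $A$, the function $\gamma(x-He_j)$ factors as the $G_j$-density of those answers times a Gaussian probability density $\gamma_A$ on $A$ with identity covariance. It therefore suffices to show that
$$\int_{\Sigma_j\cap A}\gamma_A\,d\lambda_A\le1$$
for all answers that give $\tau_j=t$.

For such answers, let $u$ be the normalized projection of $e_j$ onto the directions of $A$. Then $u\cdot e_j\ge\sqrt{1-H^{-2}}$, so (10) gives $\partial_uM\ge1/2$ on $\Sigma_j$. By convexity, each line parallel to $u$ meets $\Sigma_j$ at most once. In the coordinates $x^\perp$ on $A$ orthogonal to $u$, we have $d\lambda_A=dx^\perp/\partial_uM$. The integral is thus at most $2/\sqrt{2\pi}<1$. Summing over $t$ proves (11).

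**Part IV: Averaging over orthants.** Let $G_0=N(0,I_N)$. Under $G_0$, the answers are independent standard Gaussians. Put
$$c_i=H(v_i\cdot e_j)\mathbf 1\{i<\tau_j\},\qquad K=\exp\sum_{i\le n}\big(c_ia_i-c_i^2/2\big).$$
Each $c_i$ is determined by earlier answers, and $\sum_ic_i^2\le1$. Hence $\mathbb E_{G_0}K^2\le e$. On $\{\tau_j=t\}$, the variable $K$ is the likelihood ratio of the first $t-1$ answers under $G_j$ and $G_0$. By Cauchy–Schwarz,
$$G_j(\tau_j\le n)=\mathbb E_{G_0}\big[K\,\mathbf 1\{\tau_j\le n\}\big]\le\sqrt{e\,G_0(\tau_j\le n)} .$$

In every run, $\sum_j\sum_{i\le n}(v_i\cdot e_j)^2=n$. So at most $nH^2$ orthants have $\tau_j\le n$. Together with (11) and Jensen's inequality, this gives
$$\frac1N\sum_j\nu_j(\text{the output lies in orthant }j)\le5\sqrt{enH^2/N}.$$

Now average over the seed. By (10) and the sampler's guarantee, the left side becomes at least $1/2-o(1)$. Since $H\le2m$, we obtain $T\ge c\,2^m/m^2$. □

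### A.4 Proof of Theorem 5.2

Functions of the stated form are universal. For the logarithmic terms, this follows from balance. For $S$, note that in a separable analogy $p_{00}\otimes p_{11}$ is a rearrangement of $p_{10}\otimes p_{01}$.

Conversely, let $R$ be continuous and universal. Identify $\Omega$ with $\mathbb N=\{1,2,\dots\}$. Write $p^N$ for $p$ conditioned on $[N]=\{1,\dots,N\}$.

**Lemma A.5.** *Fix $p,q\in\mathcal P(\Omega)$. Identify $\Omega$ with $[N]\times J$ so that each $y\le N$ lies in row $y$, and let $\beta$ be a positive mass function on $J$. As $N\to\infty$,*
$$R(p^N\otimes\beta)-R(q^N\otimes\beta)\to R(p)-R(q),$$
*uniformly over the identification and $\beta$.*

*Proof.* By universality, the difference does not depend on $\beta$. Suppose $y\le N$ lies in position $(y,j_y)$. First replace $\beta$ by a mass function that is constant on $\{j_1,\dots,j_N\}$. In each row $y$, exchange the labels in positions $j_y$ and $j_1$. This changes the identification but neither distribution on $\Omega$.

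The labels $1,\dots,N$ now form a column. Replace $\beta$ by a mass function giving this column mass $1-1/N$. The first distribution is then within $1/N+p(\{y>N\})$ of $p$ in total variation, and similarly for $q$. Continuity of $R$ finishes the proof. □

**Lemma A.6.** *Suppose each $q_i$ is obtained from $p_i\in\mathcal P(\Omega)$ by permuting finitely many labels. If $\prod_{i\le n}p_i=\prod_{i\le n}q_i$ pointwise, then $\sum_iR(p_i)=\sum_iR(q_i)$.*

*Proof.* For large $N$, the distributions $P=\bigotimes_ip_i^N$ and $Q=\bigotimes_iq_i^N$ on $[N]^n$ are rearrangements of each other. They also agree on the diagonal. Hence $Q=P\circ\pi_0$ for some $\pi_0$ in the finite group $\Gamma$ of permutations of $[N]^n$ that fix the diagonal pointwise.

Identify $\Omega$ with $[N]^n\times\mathbb N$ so that each $y\le N$ lies over $(y,\dots,y)$. Fix a positive mass function $\beta$ on $\mathbb N$. Reindexing the sum gives
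$$\sum_{\pi\in\Gamma}\Big[R\big((P\circ\pi)\otimes\beta\big)-R\big((Q\circ\pi)\otimes\beta\big)\Big]=0 .$$

In each summand, absorb $\pi$ into the identification and replace the factors $p_i^N$ by $q_i^N$ one at a time. Since $\pi$ fixes the diagonal, Lemma A.5 applies at each step. So every summand equals $\sum_i(R(p_i)-R(q_i))+o(1)$, uniformly in $\pi$. Divide by $|\Gamma|$ and let $N\to\infty$. □

*Proof of Theorem 5.2.* Let $\pi$ transpose the labels $y$ and $y'$. Put
$$D(p)=R(p\circ\pi)-R(p),\qquad t(p)=\log\frac{p(y')}{p(y)} .$$
If $\sum_it(p_i)=0$, then $\prod_i(p_i\circ\pi)=\prod_ip_i$, and Lemma A.6 gives $\sum_iD(p_i)=0$. The case of two terms shows that $D$ is an odd function of $t$ alone. The case of three terms shows that this function is additive. By continuity, $D(p)=c_{yy'}t(p)$ for a constant $c_{yy'}=-c_{y'y}$.

Take a distribution with masses $(a,b,b)$ on three labels $y,y',y''$, where $a\ne b$. Move the mass $a$ to $y''$ either directly or through $y'$. Comparing the two routes gives $c_{yy''}=c_{yy'}+c_{y'y''}$. Thus $c_{yy'}=c_y-c_{y'}$ for some sequence $(c_y)$.

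This sequence is eventually constant. Otherwise, fix $p$ and take arbitrarily large $y$ with $c_y\ne c_{y+1}$. Redistribute the mass $p(y)+p(y+1)$ between these two labels so that transposing them changes $R$ by at least $1$. Both the modified distribution and its transpose converge to $p$, contradicting continuity. After subtracting a constant from the sequence, only finitely many $c_y$ are nonzero.

Now $S_0(p)=R(p)-\sum_yc_y\log p(y)$ is continuous, universal, and invariant under transpositions. Every permutation is a pointwise limit of finite permutations. By Scheffé's lemma and continuity, $S_0$ is invariant under all permutations.

By universality, $S_0(p\otimes q)-S_0(p'\otimes q)$ does not depend on $q$. As $q$ concentrates on one point, suitable rearrangements of the two products converge to $p$ and $p'$. So this difference equals $S_0(p)-S_0(p')$. It follows that
$$S_0(p\otimes q)-S_0(p)-S_0(q)$$
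does not depend on $p$. By symmetry, it is a constant $-c$. Then $S=S_0-c$ is an additive entropy, and $R$ has the stated form. □
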